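# On-line Learning with Instance-dependent Label Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line learning from a fixed distribution when the environment can look at each example before it sets the delay of the label. Suppose the environment can always return a label on time, and draws any extra delays from a multi-set $\mathcal D$. For binary labels, we show that the optimal expected number of mistakes increases, in the worst case over learning problems, by

$$\Theta\Big(\min_{k\ge0}\Big\{k+\sum_{\delta\in\mathcal D,\ \delta>k}\sqrt\delta\Big\}\Big).$$

In particular, a total extra delay of $D$ costs $\Theta(D^{2/3})$, compared with $O(\sqrt D)$ when each delay is set before its example is drawn. We also consider an environment that discards $\mu\ge1$ labels and returns the rest on time. For problems with $K$ labels and a mistake bound of $M\ge1$, the worst-case increase is $\Theta(\min\{M\mu,\ \mu+\sqrt{M\mu\ln K}\})$. The lower-bounds hold for noise-free problems. The upper-bounds do not restrict computation.

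## 1 Introduction

This paper is about on-line learning problems in which the wait for a label depends on the instance. An on-line algorithm predicts labels one trial at a time and is charged for its mistakes. Mesterharm [1] showed that when the examples come from a fixed distribution, late labels are cheap. If all but $\mu$ labels are at most $k$ trials late, then an expected mistake bound of $M$ becomes $M+k+\mu$. That result requires the environment to choose each delay before the example is drawn. We determine what happens without this requirement.

The requirement often fails. An unusual medical case goes to a specialist, and a suspicious payment goes to an investigator. The labels that take longest may be the ones the algorithm most needs.

Joulani, György and Szepesvári [2] give additive bounds for general stochastic feedback in terms of the largest number of outstanding observations, again with delays independent of the outcomes. Lancewicki et al. [3] show that reward-dependent delays make stochastic bandits harder, and Gaikwad [4] proposes a dimension for learning with delayed and censored labels. For individual sequences, regret against a fixed comparator is understood both for constant delays [5] and in terms of the total delay [6]. Our benchmark is the one in [1], namely the best algorithm for the same problem without delays. We know of no earlier tight bounds against this benchmark when delays can depend on the examples.

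Our main result covers binary labels and an arbitrary multi-set of delays. An algorithm can pay $k$ once to absorb every label that is at most $k$ trials late, and then pay $O(\sqrt\delta)$ for each remaining label that is $\delta$ trials late. We construct problems on which no algorithm improves on the best choice of $k$ by more than a constant factor. On one of these problems, holding back only $\sqrt k$ labels for $k$ trials each costs $\Omega(k)$ mistakes. This is the order of the worst-case cost of holding back every label, although only one label is ever outstanding.

Our second result covers labels that never arrive, and is tight in the number of lost labels, the mistake bound, and the size of the label set. With many possible labels, losing $\mu$ of them can multiply the mistake bound by $\Omega(\mu)$. In contrast, they add at most $\mu$ to the bound for adversarial instances in [1].

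Both results are worst cases over all families of distributions. The hard families are built for the purpose, and a particular problem may be much less sensitive to delay.

## 2 Notation

Let $X$ be the set of instances and $Y$ a set of $K\ge2$ labels. A *learning problem* is a set of distributions on $X\times Y$ together with a finite horizon $T$. The examples $(x_t,y_t)$, $1\le t\le T$, are drawn independently from one of these distributions. A problem is *noise-free* if, under each of its distributions, the label is a function of the instance.

On trial $t$ the algorithm sees $x_t$ and predicts. The environment then assigns a *lag* $\delta_t$, and $y_t$ can be used from trial $t+\delta_t+1$ onward. Thus the lag is one less than the delay of [1]. Lag $0$ is always available. Positive lags are taken without replacement from a multi-set $\mathcal D$. The choice of $\delta_t$ may depend on the distribution and on everything up to the end of trial $t$, including $y_t$. It is not announced to the algorithm.

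Let $\mathrm{Mist}(B)$ be the worst-case expected number of mistakes of algorithm $B$ without delays. Let $\mathrm{Mist}(C,\mathcal D)$ be the same quantity for an algorithm $C$, with the worst case also taken over environments that use $\mathcal D$. Their infima over all randomized algorithms are $\mathrm{Opt}$ and $\mathrm{Opt}(\mathcal D)$.

A *hypothesis* $h$ maps instances to distributions on $Y$, and its loss on trial $t$ is $\ell_t(h)=1-h(x_t)[y_t]$. By averaging over its internal randomness, we regard $B$ as a map from sequences of examples to hypotheses.

We use two bounds for exponential weights over $N$ experts with losses in $[0,1]$ [7, Theorems 2.3 and 2.4]. Let $L$ be the loss of the best expert after $n\ge1$ rounds. With rate $\sqrt{8\ln N/j}$ in round $j$, the loss is at most

$$L+\sqrt{2n\ln N}+\sqrt{(\ln N)/8}\ \le\ L+2\sqrt{n\ln N}.\tag{1}$$

With a fixed rate $\eta>0$, the loss is at most

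$$\frac{\eta L+\ln N}{1-e^{-\eta}}\ \le\ (1+\eta)L+(1+1/\eta)\ln N.\tag{2}$$

In the lower-bounds, the distributions are indexed by a parameter $\theta$, which we draw uniformly. Each lag is a function of the instances so far and of earlier labels. With or without delays, the best algorithm on average is then the *Bayes algorithm*, which predicts a most probable label and breaks ties uniformly. The delayed Bayes algorithm has less information. Hence, on any event that it can recognize at trial $t$, its error is at least that of the undelayed one. We can therefore lower-bound the difference between them by counting only selected trials and events.

## 3 Labels that Arrive Late

The bounds in this section are stated in terms of

$$G(\mathcal D)=\min_{k\in\{0,1,2,\dots\}}\Big\{k+\sum_{\delta\in\mathcal D,\ \delta>k}\sqrt\delta\Big\},$$

where the sum counts multiplicities. We assume $0<G(\mathcal D)<\infty$, which means that $\mathcal D$ is nonempty and its elements are bounded. The first lemma selects the lags that our lower-bound will use.

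**Lemma 1.** *There is a sub-multi-set $\delta_1,\dots,\delta_n$ of $\mathcal D$ with*

$$\sum_{i=1}^n\delta_i^{-1/2}\le2\qquad\text{and}\qquad \frac{G(\mathcal D)}2\le\sum_{i=1}^n\sqrt{\delta_i}\le2G(\mathcal D).$$

*Proof.* Take elements of $\mathcal D$ from the largest down. Stop when $\sum\delta_i^{-1/2}$ reaches $1$ or when $\mathcal D$ is exhausted. Each term is at most $1$, so this sum is at most $2$.

Let $S=\sum\sqrt{\delta_i}$. If $\mathcal D$ is exhausted, then $k=0$ gives $G(\mathcal D)\le S$. Otherwise $S\ge\delta_n\sum\delta_i^{-1/2}\ge\delta_n$, and $k=\delta_n$ gives $G(\mathcal D)\le2S$. Finally, for any $k$, the terms with $\delta_i\le k$ contribute at most $k\sum\delta_i^{-1/2}\le2k$ to $S$. Thus $S\le2G(\mathcal D)$. □

### 3.1 Algorithm

The first transformation, $AD1\text{-}B(k)$, stays $k$ trials behind the environment. It computes a hypothesis from the first $s-1$ examples and uses it on trial $s+k$. This shift comes from [1]. For labels that are still absent, it runs copies of $B$ on all possible values, much as the experts of [8] guess labels. Each absent label has its own weights and its own learning rate.

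Call trial $r$ *late* if $\delta_r>k$, and *prompt* otherwise. A late trial $r$ is *missing at step $s$* if $r<s\le r+\delta_r-k$. On trial $s+k$ the algorithm knows which trials $r<s$ are late, and it has the labels of all those that are not missing at step $s$.

Let $t_1<t_2<\cdots$ be the late trials, and let $n(s)$ of them precede $s$. Figure 1 defines a hypothesis $h_s^w$ for every string $w$ of at most $n(s)$ labels.

> **Initialization**
> Predict arbitrarily on trials $1,\dots,k$.
>
> **Trial $s+k$**
> For each string $w\in Y^m$, with $m$ decreasing from $n(s)$ to $0$:
>
> 1. If $m=n(s)$, let $h_s^w$ be the output of $B$ on the first $s-1$ examples, with the late labels replaced by $w$.
> 2. If $m<n(s)$ and $t_{m+1}$ is not missing, let $h_s^w=h_s^{wy}$ for $y=y_{t_{m+1}}$.
> 3. Otherwise let $R$ be the set of prompt trials strictly between $t_{m+1}$ and $s$. Let $h_s^w$ be the average of the $h_s^{wy}$, $y\in Y$, with weights proportional to
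> $$\exp\Big(-\sqrt{8\ln K/(|R|+1)}\ \sum_{r\in R}\ell_r(h_r^{wy})\Big).$$
>
> **Prediction:** Sample from $h_s^{\emptyset}(x_{s+k})$.

**Fig. 1.** Delayed on-line algorithm $AD1\text{-}B(k)$

Only strings that agree with the returned labels need to be maintained. The algorithm therefore needs $K^j$ copies of $B$ when $j$ labels are missing.

### 3.2 Upper-bound on Mistakes

**Theorem 1.** *For every learning problem, algorithm $B$, and integer $k\ge0$,*

$$\mathrm{Mist}(AD1\text{-}B(k),\mathcal D)\le \mathrm{Mist}(B)+k+\sum_{\delta\in\mathcal D,\ \delta>k}\big(1+2\sqrt{\delta\ln K}\big).$$

*In particular, $\mathrm{Opt}(\mathcal D)\le\mathrm{Opt}+3G(\mathcal D)$ for binary labels.*

*Proof.* The hypothesis $h_s^\emptyset$ is determined by the examples and lags of the trials before $s$. Examples $s$ and $s+k$ are both independent of these, so $E[\ell_{s+k}(h_s^\emptyset)]=E[\ell_s(h_s^\emptyset)]$. The first $k$ trials cost at most $k$. It remains to bound $\sum_{s\le T-k}\ell_s(h_s^\emptyset)$, which we do for each outcome.

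Suppose $n$ trials are late. Let $h_s^{[m]}$ be $h_s^w$, where $w$ lists the true labels of the first $\min(m,n(s))$ late trials. Then $h_s^{[0]}=h_s^\emptyset$, and $h_s^{[n]}$ is the hypothesis of $B$ without delays.

The hypotheses $h_s^{[m-1]}$ and $h_s^{[m]}$ are equal unless $t_m$ is missing at step $s$. There are at most $\delta_{t_m}$ such steps. On the prompt ones among them, $h_s^{[m-1]}$ runs exponential weights over $K$ experts, one of which is $h_s^{[m]}$. By (1),

$$\sum_{s\text{ prompt}}\Big(\ell_s(h_s^{[m-1]})-\ell_s(h_s^{[m]})\Big)\le2\sqrt{\delta_{t_m}\ln K}.$$

Sum over $m$, charge $1$ for each late trial, and take expectations. The binary case follows from $1+2\sqrt{\ln2}<3$. □

### 3.3 Lower-bound on Mistakes

It is easy to make one lag $\delta$ cost order $\sqrt\delta$. Let the delayed label reveal a bit that tilts the other labels by $\varepsilon\approx\delta^{-1/2}$. Learning the bit from those labels takes about $\delta$ trials, and each of them costs about $\varepsilon$.

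There are two obstacles to repeating this with a fixed distribution. First, the tilt is also present in the old examples, so later bits would already be known. We replace each bit by a choice among so many candidates that the old examples are not enough to identify it. The posterior then undergoes a transition of the all-or-nothing kind [9], and the environment delays a label during the transition. Second, tilts that have been learned make further small tilts less relevant to the prediction. We remove each tilt after use by disclosing which examples carried it.

To schedule these disclosures we use *staged problems*. In a staged problem, examples are still independent and identically distributed, but some finite-valued attributes are hidden until a specified trial. From that trial on, they are visible in all past and current examples. Section 5 converts a staged problem into an ordinary one.

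**The problem.** Take $\delta_1,\dots,\delta_n$ from Lemma 1 and put $\varepsilon_i=1/(16\sqrt{\delta_i})$. Then $\sum_i(\varepsilon_i+\varepsilon_i^2)\le1/4$. The parameter is $\theta=(\theta_1,\dots,\theta_n)$, with $\theta_i\in\{1,\dots,A_i\}$. Stage $i$ consists of trials $T_{i-1}+1,\dots,T_i$, where $T_0=0$. We choose $A_i$ and $T_i$ below.

An example has the following independent attributes:

- a number $\tau$ that is uniform on $[-1,1]$;
- for each $i$, a uniform vector $s^i\in\{\pm1\}^{A_i}$ and a uniform sign $r_i\in\{\pm1\}$;
- a type, drawn according to the table.

The label is in $\{\pm1\}$ and has the conditional mean shown.

| Type | Probability | Mean of the label |
|---|---|---|
| key $i$ | $\varepsilon_i^2$ | $r_i\,s^i_{\theta_i}/2$ |
| signal $i$ | $\varepsilon_i$ | $r_i\,(s^i_{\theta_i}-\tau)/2$ |
| null | the remainder | $0$ |

The attributes $\tau,s^1,\dots,s^n$ are always visible. At the start of stage $i$, three more attributes become visible: the sign $r_i$, whether the type is key $i$, and whether the type is signal $i-1$.

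**One stage.** Fix $i$, and drop it from $\delta_i,\varepsilon_i,\theta_i,A_i$ and $s^i$. With the attributes visible in stage $i$, there are three kinds of examples. An example is a *key* if its type is key $i$. It is *old* if its type is key $j$ or signal $j$ for some $j<i$. Otherwise it is *plain*. Let $p\ge3/4$ be the probability of a plain example, and let $\beta=\varepsilon/(2p)\le\varepsilon\le1/16$.

Old examples depend only on earlier parameters and say nothing about $\theta$. The signs $r_j$ with $j>i$ are hidden, so later types have fair labels. Therefore, when $\theta=a$, the mean of $\tilde y=r_iy$ given the visible attributes is

$$m_a=s_a/2\ \text{ for a key},\qquad m_a=\beta(s_a-\tau)\ \text{ for a plain example}.$$

For every $t\ge0$, let $\pi_t$ be the posterior of $\theta$ given the first $t$ labels and the attributes of those examples that are visible in stage $i$. Let $Q_t=\|\pi_t\|_2^2$. The vector $\pi_t$ is a martingale, so $Q_t$ is a submartingale. This remains true given the kinds of the examples, since the kinds are independent of $\theta$.

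**Lemma 2.** *Suppose $\theta$ has distribution $\pi$, and let $\pi'$ be the posterior after one fresh example. Let $Q=\|\pi\|_2^2$ and $Q'=\|\pi'\|_2^2$.*

- *(a) Always $Q'\le9Q$.*
- *(b) Both $E[Q']$ and $E[Q'\mid\text{not a key}]$ are at most $(1+7\varepsilon^2)Q$.*
- *(c) If $Q\le1/4$, then $E[Q'\mid\text{key}]\ge\frac{17}{16}Q$.*
- *(d) The Bayes error on a fresh plain example is $\frac12-\frac\beta4(1+Q)$.*

*Proof.* An old example does not change $\pi$. For the other kinds, put $U=\sum_a\pi(a)s_a$ and $\bar m=\sum_a\pi(a)m_a$. Bayes' rule gives

$$\pi'(a)=\pi(a)\,\frac{1+\tilde ym_a}{1+\tilde y\bar m}.$$

Since $|m_a|\le1/2$, we have $\pi'(a)\le3\pi(a)$, which proves (a). Averaging over the label gives

$$E[Q'\mid\text{visible attributes}]=\sum_a\pi(a)^2\Big(1+\frac{(m_a-\bar m)^2}{1-\bar m^2}\Big).$$

The fraction is at most $4\beta^2/(1-4\beta^2)\le5\varepsilon^2$ for a plain example. It is at most $4/3$ for a key, which has probability $\varepsilon^2$. This proves (b).

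For a key, the fraction is at least $(s_a-U)^2/4$. If $Q\le1/4$, then $\pi(a)\le1/2$, and

$$E[(s_a-U)^2]=1-2\pi(a)+Q\ge(1-\pi(a))^2\ge1/4.$$

This proves (c). For (d), the error given the attributes is $(1-\beta|U-\tau|)/2$. The average of $|U-\tau|$ over $\tau$ is $(1+U^2)/2$, and $E[U^2]=Q$. □

Part (d) is the reason for $\tau$. It uses the familiar representation of quadratic loss as a mixture of threshold losses [10].

Let $\sigma$ be the first $t$ with $Q_t\ge1/100$. We next place this time inside stage $i$.

**Lemma 3.** *Given $T_{i-1}$, there are integers $A$ and $\Delta=O(\sqrt{T_{i-1}\delta}+\delta)$ such that $T_{i-1}<\sigma\le T_{i-1}+\Delta$ with probability at least $0.9$.*

*Proof.* Define a reference law in which $\tilde y$ has mean $m_0=0$ for a key and $m_0=-\beta\tau$ for a plain example. Let $L_t(a)$ be the product of $(1+\tilde ym_a)/(1+\tilde ym_0)$ over the keys and plain examples among the first $t$. Then $\pi_t(a)$ is proportional to $L_t(a)$.

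The variable $\ln L_t(\theta)$ is a sum of $t$ independent, identically distributed terms. Given the attributes, the mean of a term is a relative entropy, so it is nonnegative. For a key it equals $\frac34\ln\frac32+\frac14\ln\frac12>\frac18$. Hence the terms have mean $I\ge\varepsilon^2/8$. A term has absolute value at most $1$ for a key and at most $2\beta$ for a plain example, so its second moment is at most $5\varepsilon^2$.

Put $\zeta=10^{-4}$ and $v_t=\varepsilon\sqrt{5t/\zeta}$. For fixed $t$, each of the following fails with probability at most $\zeta$:

$$|\ln L_t(\theta)-tI|\le v_t,\qquad\sum_aL_t(a)\ge\zeta A,\qquad\sum_{a\ne\theta}L_t(a)\le A/\zeta.\tag{3}$$

The first follows from Chebyshev's inequality. For the second, $A^{-1}\sum_aL_t(a)$ is the density of the actual law of the data with respect to the reference law. The event that this density is below $\zeta$ has actual probability at most $\zeta$. For the third, the signs $s_a$ with $a\ne\theta$ are independent of the labels and of the other attributes. So $L_t(a)$ has mean $1$ given $\theta\ne a$, and Markov's inequality applies.

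Write $T'=T_{i-1}$, and choose $A=\lceil\zeta^{-2}\exp(T'I+v_{T'})\rceil$. The first two statements in (3) imply $\pi_{T'}(\theta)\le\zeta$. Therefore $E[Q_{T'}]=E[\pi_{T'}(\theta)]\le3\zeta$. Doob's maximal inequality gives $\Pr(\sigma\le T')\le300\zeta$.

Let $\Delta$ be the least positive integer with

$$\Delta I\ge2v_{T'+\Delta}+\ln(2\zeta^{-3}).$$

Since $I\ge\varepsilon^2/8$ and $\varepsilon^{-2}=256\delta$, we have $\Delta=O(\sqrt{T'\delta}+\delta)$. At $t=T'+\Delta$, the first statement in (3) implies $L_t(\theta)\ge A/\zeta$. With the third, it implies $\pi_t(\theta)\ge1/2$, and hence $\sigma\le t$. The total failure probability is at most $302\zeta<0.1$. □

Take this $A$ and set $T_i=T_{i-1}+\Delta+2\delta$. This completes the definition of the problem, one stage after another.

**The environment.** Let $\kappa$ be the first trial after $\sigma$ whose example is a key. In stage $i$, the environment gives trial $\kappa$ the lag $\delta$ if

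$$T_{i-1}<\sigma\le T_{i-1}+\Delta,\qquad\kappa\le\sigma+\delta,\qquad\tfrac1{400}\le Q_{\kappa-1}\le\tfrac14.\tag{4}$$

All other lags in the stage are $0$. The delayed label is back before the next stage begins. The algorithm can evaluate (4) itself on trial $\kappa$, so the delay gives it no information.

**Lemma 4.** *In stage $i$, the expected number of mistakes of the delayed Bayes algorithm exceeds that of the undelayed one by at least $10^{-9}\sqrt{\delta_i}$.*

*Proof.* We will twice use

$$(1+7\varepsilon^2)^\delta\le e^{7/256}\le33/32.\tag{5}$$

First we bound the probability of (4). Condition on the history up to a time $\sigma$ that satisfies the first requirement. By Lemma 2(a), $1/100\le Q_\sigma\le9/100$. A key occurs in the next $\delta$ trials with probability at least $1-e^{-1/256}\ge1/300$.

Now condition also on the value of $\kappa\le\sigma+\delta$. The examples strictly between $\sigma$ and $\kappa$ are fresh examples conditioned not to be keys. The martingale property, Lemma 2(b) and (5) give

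$$E\|\pi_{\kappa-1}-\pi_\sigma\|_2^2=E[Q_{\kappa-1}]-Q_\sigma\le Q_\sigma/32.$$

So with probability at least $7/8$, we have $\|\pi_{\kappa-1}-\pi_\sigma\|_2\le\|\pi_\sigma\|_2/2$. In that case $Q_\sigma/4\le Q_{\kappa-1}\le9Q_\sigma/4$, which implies the last requirement. Thus (4) has probability at least $0.9\cdot\frac1{300}\cdot\frac78\ge\frac1{400}$.

Next condition on (4), on $\kappa$, and on the history before $\kappa$. Write $Q=Q_{\kappa-1}$, and consider a trial $t$ with $\kappa<t\le\kappa+\delta$. The undelayed algorithm uses $\pi_{t-1}$. Lemma 2(c) and the submartingale property give $E[Q_{t-1}]\ge17Q/16$.

The delayed algorithm has the attributes of example $\kappa$, which are independent of $\theta$, but not its label. Its posterior is $\pi_{\kappa-1}$ updated with fewer than $\delta$ fresh examples. By Lemma 2(b) and (5), the expected squared norm of this posterior is at most $33Q/32$.

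Count trial $t$ only when its example is plain. By Lemma 2(d), the difference in expected mistakes is at least

$$p\cdot\frac\beta4\cdot\frac Q{32}=\frac{\varepsilon Q}{256}\ge\frac{\varepsilon}{256\cdot400}.$$

There are $\delta$ such trials, and $\varepsilon\delta=\sqrt\delta/16$. Multiplying by the probability of (4) proves the lemma. □

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For every multi-set with $0<G(\mathcal D)<\infty$, there is a noise-free problem with binary labels and horizon $O(G(\mathcal D)^2)$ such that*

$$\mathrm{Opt}(\mathcal D)\ge\mathrm{Opt}+c\,G(\mathcal D).$$

*This holds for an environment that keeps at most one label outstanding, and that chooses each lag from the current instance and the earlier examples.*

*Proof.* Permuting the candidates for $\theta_i$, together with the coordinates of $s^i$, preserves the staged problem and its Bayes algorithm. Hence the undelayed Bayes algorithm has the same expected number of mistakes $M_0$ for every parameter. By Lemmas 1 and 4, every delayed algorithm makes at least $M_0+10^{-9}G(\mathcal D)/2$ mistakes on average over the parameter.

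Lemma 3 gives $\sqrt{T_i}\le\sqrt{T_{i-1}}+O(\sqrt{\delta_i})$, so $T_n=O(G(\mathcal D)^2)$ by Lemma 1. Theorem 5 below turns the staged problem into an ordinary noise-free problem, with an arbitrarily small change in both mistake bounds. □

Theorems 1 and 2 match up to a universal constant for binary labels. For $K$ labels they match up to a factor $O(\sqrt{\ln K})$.

**Corollary 1.** *For binary labels and integers $n,D\ge1$, the supremum of $\mathrm{Opt}(\mathcal D)-\mathrm{Opt}$ over learning problems is*

- *(a) $\Theta(n^2)$ when $\mathcal D$ consists of $n$ copies of $n^2$;*
- *(b) $\Theta(D^{2/3})$ when we also maximize over multi-sets whose sum is at most $D$.*

*Proof.* In (a), $G(\mathcal D)=n^2$. In (b), the choice $k=\lfloor D^{2/3}\rfloor$ gives $G(\mathcal D)\le k+D/\sqrt{k+1}\le2D^{2/3}$. The lower-bound is (a) with $n=\lfloor D^{1/3}\rfloor$. □

When lags are chosen before the examples, Theorem 4 of [1] bounds the increase by $k+|\{\delta\in\mathcal D:\delta>k\}|$ for every $k$. That gives at most $n$ in case (a) and at most $2\sqrt D$ in case (b).

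## 4 Labels that Never Arrive

Let $\mathcal D_\mu$ consist of $\mu\ge1$ infinite lags. Every label is now either on time or lost, and the algorithm knows which by the next trial. The cost can no longer be bounded in terms of the multi-set alone, so we also account for the original mistake bound.

### 4.1 Algorithm

We use two transformations. The first, $R\text{-}B$, restarts $B$ after every lost label.

The second, $AD2\text{-}B(g,\eta)$, splits the trials into $g$ classes, so that most classes lose few labels. Interleaved copies of an algorithm appear in [5], and subsampling as a defense against adaptive corruption appears in [11]. Here each copy trains on one class but predicts on every trial. The pseudo-code is in Fig. 2. It runs $gK^\lambda$ copies of $B$.

> **Initialization**
> Let $\lambda=\min(\mu,\lfloor2\mu/g\rfloor)$. For each residue $j$ modulo $g$ and each $w\in Y^\lambda$, create a copy $B_{j,w}$ of $B$ with weight $1$.
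>
> **Trial $t$**
>
> **Prediction:** Sample from the weighted average of the predictions of all copies.
>
> **Update:** If $y_t$ arrives, multiply the weight of each copy by $e^{-\eta\ell}$, where $\ell$ is its loss. Then give $(x_t,y_t)$ to the copies with $j\equiv t$.
> If $y_t$ is lost, give $x_t$ to each copy $B_{j,w}$ with $j\equiv t$, labeled by the next unused entry of $w$. Use a fixed label if no entry remains.

**Fig. 2.** Delayed on-line algorithm $AD2\text{-}B(g,\eta)$

### 4.2 Upper-bound on Mistakes

**Theorem 3.** *Suppose $\mathrm{Mist}(B)\le M$ with $M\ge1$. Then one of these transformations gives an algorithm $C$ with*

$$\mathrm{Mist}(C,\mathcal D_\mu)\le\mathrm{Mist}(B)+\min\big\{M\mu,\ \mu+16\sqrt{M\mu\ln K}\big\}.$$

*Proof.* Algorithm $R\text{-}B$ makes at most $\mu+1$ runs of $B$. Each run begins after a stopping time, so it is a prefix of a run on fresh examples. Its expected number of mistakes is at most $\mathrm{Mist}(B)$. This gives the first term of the minimum.

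For $AD2\text{-}B$, charge $\mu$ for the trials with lost labels, and apply (2) to the other trials. If $\mu\ln K\le M$, take $g=1$ and $\eta=\sqrt{\mu\ln K/M}$. One of the $K^\mu$ copies behaves exactly like $B$ without delays. The increase is at most

$$\mu+\eta M+(1+1/\eta)\mu\ln K\le\mu+3\sqrt{M\mu\ln K}.$$

If $\mu\ln K>M$, take $\eta=1$ and $g=\lceil\sqrt{\mu\ln K/M}\rceil$. Let $L_j$ be the loss, over all trials, of a copy of $B$ that is trained on class $j$ with the true labels. Each of its hypotheses is used on at most $g$ examples, all independent of that hypothesis. Hence $E[L_j]\le gM$.

At least half of the classes lose at most $\lambda$ labels. For each of these, some $B_{j,w}$ receives exactly the true labels. So the best copy has loss at most $(2/g)\sum_jL_j$, whose expectation is at most $2gM$. By (2), the expected number of mistakes is at most

$$\mu+4gM+2\ln g+\frac{4\mu\ln K}{g}\le\mu+16\sqrt{M\mu\ln K},$$

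where we used $\ln g\le gM$ and $g\le2\sqrt{\mu\ln K/M}$. □

### 4.3 Lower-bound on Mistakes

One construction gives both of the terms that involve $M$. Let $b=\lfloor\log_2K\rfloor$, and take integers $T\ge2\mu$ and $1\le m\le\mu$. Put $\varepsilon=\min\{1,\sqrt{mb/(4T)}\}$. The parameter $\theta\in\{\pm1\}^{mb}$ consists of $m$ blocks of $b$ signs, and the horizon is $T$.

With probability $\mu/(4T)$, the instance is a *key*. It names a uniformly chosen block, and its label is the content of that block. Otherwise the instance names a uniformly chosen coordinate $a$, and its label is a sign with mean $\varepsilon\theta_a$. Both kinds of label can be encoded in $Y$. The environment discards the labels of the first $\mu$ keys.

**Lemma 5.** *For this problem, $\mathrm{Opt}(\mathcal D_\mu)\ge\mathrm{Opt}+\varepsilon T/288$. If $\varepsilon=1$, then $\mathrm{Opt}\le4Tm/\mu$.*

*Proof.* By symmetry, the undelayed Bayes algorithm has the same expected number of mistakes for every $\theta$. So it suffices to compare the two Bayes algorithms.

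At least $T/3$ trials satisfy $t-1\ge T/2$. Fix one. Consider the event that $x_t$ names a coordinate $a$, that the key of its block has appeared, and that at most $\mu$ keys have appeared in all.

The first condition has probability at least $1/2$. The second has conditional probability at least $1-e^{-1/8}\ge1/9$. Given the trial on which that key first appeared, the expected number of other keys is at most $\mu/4$. The third condition therefore has conditional probability at least $3/4$. The event has probability at least $1/24$.

On this event, the undelayed algorithm knows $\theta_a$ and has error $(1-\varepsilon)/2$. The delayed algorithm has no key labels. Suppose coordinate $a$ has appeared $j$ times before. Its error is then $(1-\varepsilon V_j)/2$, where $V_j$ is the variational distance between $j$ independent signs of mean $\varepsilon$ and $j$ of mean $-\varepsilon$. These two laws have Hellinger affinity $(1-\varepsilon^2)^{j/2}$, so

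$$V_j\le\sqrt{1-(1-\varepsilon^2)^j}\le\varepsilon\sqrt j.$$

Given $a$ and the pattern of keys, $E[j]\le T/(mb)$, and hence $E[V_j]\le1/2$. The errors differ by at least $\varepsilon/4$ on the event, which proves the first claim.

If $\varepsilon=1$, the undelayed algorithm errs only when the key of the current block has not yet appeared. The expected number of such trials is at most $\sum_{t\ge0}(1-\mu/(4Tm))^t=4Tm/\mu$. □

**Theorem 4.** *There is a universal constant $c>0$ such that, for all $M\ge1$, $\mu\ge1$ and $K\ge2$, some noise-free problem with $K$ labels has $\mathrm{Opt}\le M$ and*

$$\mathrm{Opt}(\mathcal D_\mu)\ge\mathrm{Opt}+c\min\big\{M\mu,\ \mu+\sqrt{M\mu\ln K}\big\}.$$

*The environment looks only at the instances.*

*Proof.* Take a single instance with one of two possible labels, and horizon $\mu+1$. Then $\mathrm{Opt}=1/2$, and discarding the first $\mu$ labels adds $\mu/2$ mistakes. It remains to obtain an increase of order $\min\{M\mu,\sqrt{M\mu b}\}$, since we can use the better of the two examples.

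Suppose $M\ge2\mu b$. Use Lemma 5 with $T=\lfloor M\rfloor$ and $m=\mu$. Then $\varepsilon T\ge\sqrt{M\mu b/8}$. Theorem 5, applied with no hidden attributes, makes the problem noise-free, and $\mathrm{Opt}\le T\le M$.

Suppose $M<2\mu b$. Let

$$T=\Big\lfloor\min\big\{M\mu/8,\ \sqrt{M\mu b/32}\big\}\Big\rfloor.$$

If $T<2\mu$, the first example is already enough. Otherwise use Lemma 5 with $m=\lceil4T/b\rceil$. This is allowed because $4T/b\le\sqrt{M\mu/(2b)}<\mu$. Now $\varepsilon=1$, so the problem is noise-free and the increase is at least $T/288$. Moreover,

$$\mathrm{Opt}\le\frac{4Tm}\mu\le\frac{16T^2}{b\mu}+\frac{4T}\mu\le M.\qquad\square$$

## 5 Staged Problems

This section shows that a fixed distribution can disclose attributes on a schedule. The tool is Shamir's secret sharing [12].

**Definition 1.** *A staged problem with horizon $T$ is a finite family of distributions $P_\theta$ on tuples $(u,z^1,\dots,z^T,y)$, where each $z^j$ takes finitely many values. Examples are drawn independently from one $P_\theta$. The view on trial $t$ consists of $u_r$ and $z_r^j$ for all $r,j\le t$. An algorithm receives the view and the labels that have been returned.*

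**Theorem 5.** *Suppose a staged problem has an algorithm that, without delays, makes at most $M_0$ expected mistakes for every $\theta$. Suppose also that an environment, choosing lags from the view and the earlier labels, forces every algorithm to make at least $M_1$ expected mistakes when $\theta$ is uniform.*

*Then for every $\gamma>0$ there is an ordinary noise-free problem, with the same labels and horizon, in which $\mathrm{Opt}\le M_0+\gamma$ and an environment forces at least $M_1-\gamma$ expected mistakes. This environment applies the original rule to views that it computes from the instances, except that it may stop delaying early.*

*Proof.* Put $z^{T+1}=y$, and encode the values of every $z^j$ in a finite field $\mathbb F$ of size $N\ge T^3/\gamma$. For $j\le T+1$, let $q_j$ be a polynomial of degree at most $j-1$ whose coefficients are vectors in $\mathbb F^{\mathbb F}$. Let $c_j$ be its coefficient of degree $j-1$.

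The new problem has one distribution for each $\theta$ and each choice of these polynomials. To draw an example, draw a tuple from $P_\theta$ and an independent uniform $\alpha\in\mathbb F$. The label is $y$, and the instance is

$$x=\Big(u,\ \alpha,\ \big(q_j(\alpha),\ z^j+c_j[\alpha]\big)_{j\le T+1}\Big).$$

For fixed polynomials the instance determines $y$, so the problem is noise-free.

The values $\alpha_1,\dots,\alpha_T$ are distinct except with probability at most $T^2/N$. This exception changes an expected number of mistakes by at most $\gamma$. When the values are distinct, the first $t$ instances determine $q_1,\dots,q_t$ by interpolation, and hence determine the view on trial $t$. An algorithm can therefore imitate the staged algorithm, which gives $\mathrm{Opt}\le M_0+\gamma$. The environment imitates the staged environment in the same way, and uses lag $0$ once a value of $\alpha$ repeats.

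For the lower-bound, draw $\theta$ and the polynomials uniformly, and condition on distinct values of $\alpha$. For $j>t$, the values $q_j(\alpha_1),\dots,q_j(\alpha_t)$ are uniform and independent of $c_j$, because $q_j$ has at least $t$ lower coefficients. The pads $c_j[\alpha_1],\dots,c_j[\alpha_t]$ are also independent and uniform. Thus the components $j>t$ of the first $t$ instances are independent of the staged examples.

It follows that, given $\theta$ and all the staged examples, the law of $(x_1,\dots,x_t)$ depends only on the view on trial $t$. A staged algorithm can sample from this law on each trial, and run any given algorithm on the result, with the returned labels and their arrival times. The lags do not depend on predictions, so the two algorithms have the same probability of a mistake on that trial. Summing over trials gives at least $M_1$, and removing the conditioning costs at most $\gamma$. □

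## 6 Conclusion

The bound $M+k+\mu$ of [1] relies on each delay being chosen before its example. When the environment chooses afterward, the term $k$ survives and the term $\mu$ does not. For binary labels, each label with a lag $\delta>k$ must be charged order $\sqrt\delta$, and optimizing $k$ gives the worst-case cost up to a universal constant. For $\mu$ lost labels, the worst-case cost is $\Theta(\min\{M\mu,\ \mu+\sqrt{M\mu\ln K}\})$.

Three questions remain open. For finite lags and $K$ labels, our bounds differ by a factor of up to order $\sqrt{\ln K}$. The problems in Theorem 2 have mistake bounds as large as order $G(\mathcal D)^2$, and we do not know the exact cost of finite lags when the mistake bound is much smaller. Finally, both weighted transformations can run exponentially many copies of $B$, and we do not know whether efficient transformations can achieve the same bounds.
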